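# A Subexponential Pivot Method for Feasibility in Oriented Matroid Programming

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider an oriented matroid program with $n$ elements, and let $r$ be the smaller of its rank and corank. We give a randomized pivot method that decides primal and dual feasibility, with certificates, in expected time $n^{O(\sqrt{r\log n})}$. Neither realizability, Euclideanness nor nondegeneracy is assumed. The method determines which alternative of the Duality Theorem holds, and it also finds complementary circuits when the optimal value is zero. A second, deterministic method solves every program completely with $n^{O(1)}(2+\log(n/r))^{O(r)}$ pivots, but uses exponential computation between pivots.

## § 1. Introduction

The Duality Theorem of oriented matroid programming is made constructive by Bland's recursion [3], the Edmonds–Fukuda algorithm [8] and the criss-cross algorithm [17, 20]. Wang [21] united the last two in a general pivot method, whose binary counter allows at most $2^{n-2}$ iterations. The criss-cross algorithm does take exponentially many steps on some inputs [16]. In this paper we obtain a subexponential bound for the feasibility part of the theorem, and a better dependence on the rank for the whole of it.

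Let $M$ and $M^*$ be dual oriented matroids on a set $E$ of $n$ elements, and let $r\ge1$ be the smaller of their ranks. Signed sets are written as sign vectors, and $A+e$, $A-e$ stand for $A\cup\{e\}$, $A\setminus\{e\}$. The circuits of $M^*$ are the cocircuits of $M$. Compositions of circuits are vectors, and compositions of cocircuits are covectors. We write $\operatorname{rk}$ and $\operatorname{cl}$ for rank and closure in $M$. We use the following facts and their duals [2, Chapter 3].

**Orthogonality.** If a covector $X$ and a vector $Y$ have $X_eY_e=+$ for some $e$, then $X_hY_h=-$ for some $h$. A covector vanishing on $A$ vanishes on $\operatorname{cl}A$.

**Elimination.** If $X,X'$ are covectors and $X_eX'_e=-$, there is a covector $Z$ with $Z_e=0$ such that, whenever $X_hX'_h\ne-$, we have $Z_h=X_h$ if $X_h\ne0$ and $Z_h=X'_h$ otherwise.

**Decomposition.** If $X$ is a covector and $X_e\neq0$, some cocircuit containing $e$ agrees with $X$ on its own support.

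Fix $g\in E$ and disjoint $D,W\subseteq E-g$, and let $S$ be the rest of $E-g$. The *feasibility problem* $(D,W)$ asks for one of the following:

- a *primal solution*, that is, a covector $X$ with $X_g=+$, $X_D=0$, $X_S\ge0$;
- a *dual solution*, that is, a vector $Y$ with $Y_g=+$, $Y_W=0$, $Y_S\ge0$.

By the Farkas lemma for oriented matroids [2, § 3.4], exactly one kind exists. We call the problem *primal* or *dual* accordingly. A primal solution remains one when $D$ shrinks or $W$ grows. A dual solution remains one when $D$ grows or $W$ shrinks.

A program is specified by two elements $b,b^*$; put $E'=E\setminus\{b,b^*\}$. A circuit $Y$ of $M$ that is nonnegative on $E'$ is *feasible* if $Y_b=+$, and *infinitely-augmenting* if $Y_{b^*}=+$ and $Y_b=0$. For $M^*$, interchange $b$ and $b^*$. Feasible circuits of $M$ and $M^*$ are *complementary* if their supports do not meet in $E'$. The Duality Theorem [3, 21] says that exactly one of the following holds:

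(1) $M$ or $M^*$ has an infinitely-augmenting circuit.

(2) $M$ and $M^*$ have complementary feasible circuits.

In case (2), the *optimal value is zero* if the circuit of $M$ in some complementary pair avoids $b^*$.

The input is accessed through tableaux. A base is given, the signs of its fundamental circuits and cocircuits can be read, and a pivot exchanges one element of the base. Any base exchange is allowed; our pivots need not be simplex or criss-cross pivots. With $n^{O(1)}$ pivots one can compute a rank or a closure, or reach a base containing a given independent set.

**Theorem 1.** *There is a randomized algorithm, always correct, that does each of the following with an expected number $n^{O(\sqrt{r\log n})}$ of pivots and other operations.*

(a) *It solves any feasibility problem, returning a circuit or a cocircuit.*

(b) *It decides which of* (1) *and* (2) *holds. In case* (1) *it finds an infinitely-augmenting circuit. In case* (2) *it finds feasible circuits of $M$ and $M^*$, which are complementary if the optimal value is zero.*

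**Theorem 2.** *Let $0<\varepsilon\le1$ and $\ell=2+\log_2(n/r)$. There is a constant $c=c(\varepsilon)$ and a deterministic algorithm that, for every program, finds an infinitely-augmenting circuit or a complementary pair with at most $n^c(c\ell)^{(1+\varepsilon)r}$ pivots. The computation between pivots is not included in this bound.*

In terms of $n$ alone, Theorem 1 gives $\exp(O(\sqrt n\log^{3/2}n))$. The closest earlier bounds are the subexponential ones of Kalai [12] and of Matoušek, Sharir and Welzl [15]. Their analyses need an ordering of objective values. A non-Euclidean program has no such ordering, since even nondegenerate improving pivots can cycle [8]. For unique sink orientations, another model that allows cycles, the best bounds reported in [10] are $O(1.61^n)$ deterministically [18] and $O(1.438^n)$ with randomization. Real linear programming now has strongly polynomial algorithms (see [14]), but these use arithmetic on the data. We know of no published subexponential algorithm for feasibility in arbitrary oriented matroids.

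Theorem 2 should be compared with the number of bases, which can exceed $(n/r)^r$, and with the work on small dimension. Clarkson's sampling method [7] tolerates cycles [9]. Its derandomizations have dependence $r^{O(r)}$ on the dimension [5], improved by Chan [4] to $r^{(1/2+o(1))r}$ for linear programs. Those are bounds on time. Theorem 2 bounds pivots only, by $r^{o(r)}$ whenever $\log n=r^{o(1)}$.

## § 2. Algorithm

This section proves Theorem 1(a). Interchanging $M$ with $M^*$ and $D$ with $W$ if necessary, we assume that $M$ has rank $r$.

A feasibility problem can be solved by *enumeration*. Let $N=M/D\setminus W$. Choose a base $I$ of $D$, and a set $I'\subseteq W$ that completes a base of $D\cup S+g$ to a base of $M$. For each base $B$ of $N$, inspect the fundamental circuit or cocircuit of $g$ for the base $I\cup B\cup I'$ of $M$. By the Farkas lemma and decomposition, $N$ has a nonnegative circuit or cocircuit through $g$. It is fundamental for some $B$, and that $B$ yields a solution.

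The cost is at most $\min(2^{|S|},n^r)\,n^{O(1)}$, which is sufficient if $r<\ln n$. From now on let
$$r\ge\ln n,\qquad k=\left\lceil\sqrt{r/\ln n}\,\right\rceil .$$

The algorithm needs a form of conformal elimination. The Edmonds–Fukuda algorithm takes such an operation from an oracle; we carry it out by pivots.

**Lemma 1.** *Let $X,X'$ be cocircuits that are positive on $g$ and vanish on $D$. Let $U\subseteq E\setminus(D+g)$, suppose that $X_U\ge0$, and suppose that $V=\{a\in U:X'_a=-\}$ is nonempty. With $n^{O(\log n)}$ operations one can find $a\in V$ and a cocircuit $Z$ such that $Z_g=+$, $Z_{D+a}=0$ and $Z_U\ge0$. The same holds in $M^*$.*

Put $m(D,W)=|S\setminus\operatorname{cl}D|$. The algorithm for the problem $(D,W)$ is as follows.

**Step 0.** Move the elements of $S\cap\operatorname{cl}D$ into $W$, and let $m=|S|$. If $m<40k$, use enumeration and stop. Otherwise put $u=\lfloor m/(20k)\rfloor$. Call a problem $(D',W')$ with $D'\supseteq D$, $W'\supseteq W$ *reduced* if
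$$\operatorname{rk}D'\ge\operatorname{rk}D+k\qquad\text{or}\qquad m(D',W')\le m-u .$$

**Step 1.** Begin a *trial*. Choose a uniformly random sequence $e_1,\dots,e_u,h_1,\dots,h_k$ of distinct elements of $S$. Put
$$D_j=D\cup\{h_1,\dots,h_j\},\quad W_i=W\cup\{e_1,\dots,e_i\},\quad S_{ij}=S\setminus(D_j\cup W_i).$$
The problem $(D_j,W_i)$ is called the *node* $(i,j)$. If $(D_k,W)$ is not reduced, the trial fails; repeat Step 1. Otherwise solve recursively all nodes with $i=u$ or $j=k$.

**Step 2.** Treat the nodes with $i<u$ and $j<k$ in order of decreasing $i+j$. If node $(i+1,j)$ has a dual solution, or node $(i,j+1)$ has a primal solution, use that solution for $(i,j)$.

Otherwise let $X$ be the primal solution of $(i+1,j)$ and $Y$ the dual solution of $(i,j+1)$. Write
$$D'=D_j,\quad W'=W_i,\quad S'=S_{ij},\quad e=e_{i+1},\quad h=h_{j+1},$$
and go to Step 3. When node $(0,0)$ is solved, return its solution.

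**Step 3.** Set $T:=S'-e$. While $|T|\ge u$, do the following.

- **Step 3.1.** Solve $(D',W'\cup T)$ recursively. If the answer is dual, or is primal and nonnegative on $T$, it solves node $(i,j)$; return to Step 2.
- **Step 3.2.** Otherwise apply Lemma 1 to $X$ and the answer, with $D'$ for $D$ and $U=S'-e$. This gives $a\in T$ such that $(D'+a,W'+e)$ is primal. Remove $a$ from $T$.

If the loop ends, go to Step 4.

**Step 4.** Set $T:=S'-h$. While $\operatorname{rk}(D'\cup T)\ge\operatorname{rk}D'+k$, do the following.

- **Step 4.1.** Solve $(D'\cup T,W')$ recursively. If the answer is primal, or is dual and nonnegative on $T$, it solves node $(i,j)$; return to Step 2.
- **Step 4.2.** Otherwise apply Lemma 1 in $M^*$ to $Y$ and the answer, with $W'$ for $D$ and $U=S'-h$. This gives $a\in T$ such that $(D'+h,W'+a)$ is dual. Remove $a$ from $T$.

If the loop ends, the trial fails; go to Step 1.

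We first justify the elimination used in Steps 3.2 and 4.2.

*Proof of Lemma 1.* For a base $B$ of $M/g$, let $X(B)$ be the cocircuit of $M$ that vanishes on $B$ and is positive on $g$. Call $B$ *$U$-feasible* if $X(B)_U\ge0$. A *$U$-path* is a sequence of $U$-feasible bases in which consecutive members differ by at most one exchange.

*The ratio test.* Suppose that $B_1,B_2$ differ by one exchange, that $B_1$ is $U$-feasible, and that $B_2$ is not. Put $J=B_1\cap B_2$ and $V_2=\{a\in U:X(B_2)_a=-\}$. We claim that $J+a$ is a $U$-feasible base for some $a\in V_2$.

It suffices to find a covector $Z$ with $Z_g=+$ and $Z_U\ge0$ that vanishes on $J+a$ for some $a\in V_2$. Indeed, $X(B_2)_a\ne0$ gives $a\notin\operatorname{cl}J$, and $Z_g\neq0$ gives $g\notin\operatorname{cl}(J+a)$. Hence $J+a$ is a base of $M/g$, and $Z=X(J+a)$.

If $X(B_1)$ vanishes somewhere on $V_2$, take $Z=X(B_1)$. Otherwise start with $Z=X(B_2)$. As long as $Z$ has a negative entry in $U$, eliminate that entry between $Z$ and $X(B_1)$. Each elimination preserves $Z_g=+$ and $Z_J=0$, and strictly shrinks the negative part of $Z$ in $U$. The last one leaves a zero in $V_2$. This proves the claim. The element $a$ is found by trying the members of $V_2$.

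*Finding paths.* Given $U$-feasible bases $B,B'$ and a set $I\subseteq B\cap B'$, we construct a $U$-path from $B$ to $B'$ whose bases all contain $I$. We use induction on $s=|U\setminus I|$. If $s=0$, ordinary base exchange gives such a path.

Let $s>0$. We maintain sets $R,R'\subseteq U\setminus I$, initially empty. For each $a\in R$ we keep a $U$-path from $B$ to a base containing $a$, and likewise for $R'$ and $B'$. All these paths retain $I$.

While $R\cap R'=\varnothing$, one of the two sets, say $R$, has at most $s/2$ elements. By induction construct an $R$-path from $B$ to $B'$ retaining $I$. If it is a $U$-path, we are done. Otherwise apply the ratio test at its first base that is not $U$-feasible. This gives a $U$-path from $B$ to a base containing an element $a\in U\setminus(I\cup R)$, and we add $a$ to $R$. When $R'$ is the smaller set, interchange $B$ and $B'$.

After at most $s+1$ rounds there is an element $a\in R\cap R'$. By induction, join the two bases obtained for $a$ by a $U$-path retaining $I+a$. This completes the construction.

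The number of bases generated is at most $P(s)$, where $P(0)=n$ and
$$P(s)=(s+1)\bigl(P(\lfloor s/2\rfloor)+n\bigr)+P(s-1).$$
Summing over $s$ gives $P(s)\le5s^2P(\lfloor s/2\rfloor)$, so $P(n)=n^{O(\log n)}$. Each base takes $n^{O(1)}$ operations to handle.

Finally, let $I$ be a base of $D$. Extend it to bases $B,B'$ of the zero sets of $X,X'$, so that $X=X(B)$ and $X'=X(B')$. Construct a $(U\setminus V)$-path from $B$ to $B'$ retaining $I$. The ratio test at its first base that is not $U$-feasible gives $a\in V$ and the required $Z$. The rank played no part in the estimate, so it also applies to $M^*$. ∎

**Lemma 2.** *Every answer of the algorithm is correct. A trial makes at most $n^2$ recursive calls and at most $n^2$ applications of Lemma 1. The depth of recursion is at most $\Delta=r/k+40k\ln n+1$.*

*Proof.* Step 0 is valid because a covector vanishing on $D$ vanishes on $\operatorname{cl}D$. All other answers are solutions directly by the definitions. A trial makes at most $u+k+2ukm\le m^2$ recursive calls, with at most one application of Lemma 1 after each.

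Every recursive call is on a reduced problem. Along a chain of calls, $\operatorname{rk}D$ never decreases and $m$ never increases. The rank rises by $k$ or more at most $r/k$ times. Every other call multiplies $m$ by at most $1-1/(40k)$, since $u\ge m/(40k)$. ∎

The next lemma takes the place of the ordering of objective values.

**Lemma 3.** *Every trial succeeds with probability at least $1/2$.*

Theorem 1(a) follows from these lemmas. A call makes at most two trials in expectation. Apart from recursion, a trial or an enumeration costs at most $Q=n^{O(\log n)}+2^{40k}n^{O(1)}$. If $t_\delta$ bounds the expected cost of calls with at most $\delta$ further levels of recursion, we may take
$$t_0=Q,\qquad t_\delta=2\,(Q+n^2t_{\delta-1}).$$
Since $r\ge\ln n$, both $\Delta$ and $\log_nQ$ are $O(\sqrt{r\log n})$. The total is therefore $n^{O(\sqrt{r\log n})}$.

*Proof of Lemma 3.* Note that $u+k\le m/2$ and $ku\le m/20$.

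*Failure in Step 1.* If $(D_k,W)$ is not reduced, then $|S\cap\operatorname{cl}D_k|<u$ and $\operatorname{rk}D_k<\operatorname{rk}D+k$. Hence for some $j<k$ we have both $h_{j+1}\in\operatorname{cl}D_j$ and $|S\cap\operatorname{cl}D_j|<u$. For each $j$ this has probability at most $2u/m$. The total is at most $2ku/m$.

*Failure in Step 4.* For $i<u$ and $j<k$ define two subsets of $S_{ij}$.

- $\mathcal E_{ij}$ consists of those $e$ for which $(D_j,W_i+e)$ is primal, and $(D_j+a,W_i+e)$ is dual for fewer than $u$ elements $a\in S_{ij}-e$.
- $\mathcal H_{ij}$ consists of those $h$ for which $(D_j+h,W_i)$ is dual, and $(D_j+h,W_i+a)$ is primal for fewer than $k$ elements $a\in S_{ij}-h$.

These sets depend only on $D_j$ and $W_i$, not on the solutions that the algorithm finds. We establish three properties.

(i) *If the trial fails at node $(i,j)$, then $e_{i+1}\in\mathcal E_{ij}$ and $h_{j+1}\in\mathcal H_{ij}$.*

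Use the notation of Step 2. When the loop in Step 3 ends, $|T|<u$, and $(D'+a,W'+e)$ is primal for every $a\in S'-e$ outside $T$. Thus $e\in\mathcal E_{ij}$.

Let $A$ be the set of $a\in S'-h$ for which $(D'+h,W'+a)$ is primal. When the loop in Step 4 ends, $A\subseteq T$, and hence $\operatorname{rk}(D'\cup A)<\operatorname{rk}D'+k$.

Since $(D'+h,W')$ is dual, the minor $M/(D'+h)\setminus W'$ has a nonnegative circuit through $g$. Every $a\in A$ lies in this circuit, for otherwise the circuit would extend to a dual solution of $(D'+h,W'+a)$. As $g\notin A$, the set $A$ is a proper subset of the circuit. It is therefore independent in $M/(D'+h)$, and so also in $M/D'$. It follows that $|A|<k$, and $h\in\mathcal H_{ij}$.

(ii) *At every node, $|\mathcal E_{ij}|<2k$ or $|\mathcal H_{ij}|<2u$.*

Put $\alpha=|\mathcal E_{ij}|$ and $\beta=|\mathcal H_{ij}|$. For distinct $e\in\mathcal E_{ij}$ and $h\in\mathcal H_{ij}$, the problem $(D_j+h,W_i+e)$ is dual or primal. At most $(u-1)\alpha$ of these problems are dual, and at most $(k-1)\beta$ are primal. At most $\alpha$ pairs have $e=h$. Hence
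$$\alpha\beta\le u\alpha+(k-1)\beta ,$$
which is impossible if $\alpha\ge2k$ and $\beta\ge2u$.

(iii) *If $j'\le j$, then $\mathcal E_{ij}\subseteq\mathcal E_{ij'}$. If $i'\le i$, then $\mathcal H_{ij}\subseteq\mathcal H_{i'j}$.*

Let $e\in\mathcal E_{ij}$. Then $(D_{j'},W_i+e)$ is primal. Suppose that $a\in S_{ij'}-e$ and that $(D_{j'}+a,W_i+e)$ is dual. We cannot have $a\in D_j$, because $(D_j,W_i+e)$ is primal. Thus $a\in S_{ij}-e$, and $(D_j+a,W_i+e)$ is dual. There are fewer than $u$ such elements $a$, so $e\in\mathcal E_{ij'}$. The second assertion is proved in the same way, with primal and dual interchanged.

Now fix $i<u$. Let $\mathcal E_i$ be the first of $\mathcal E_{i0},\dots,\mathcal E_{i,k-1}$ that has fewer than $2k$ elements, or the empty set if there is none. This set is determined by $e_1,\dots,e_i,h_1,\dots,h_k$. Given these elements, $e_{i+1}$ is uniform on at least $m/2$ elements. Hence
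$$\Pr[e_{i+1}\in\mathcal E_i]\le4k/m .$$
Similarly, let $\mathcal H_j$ be the first of $\mathcal H_{0j},\dots,\mathcal H_{u-1,j}$ with fewer than $2u$ elements, or the empty set. Conditioning on $h_1,\dots,h_j,e_1,\dots,e_u$ gives
$$\Pr[h_{j+1}\in\mathcal H_j]\le4u/m .$$

By (i)–(iii), failure at a node $(i,j)$ implies $e_{i+1}\in\mathcal E_i$ or $h_{j+1}\in\mathcal H_j$. The trial therefore fails with probability at most
$$\frac{2ku}{m}+u\cdot\frac{4k}{m}+k\cdot\frac{4u}{m}=\frac{10ku}{m}\le\frac12 .\qquad∎$$

Some ingredients above have earlier sources. The growth from both ends in Lemma 1 is an algorithmic form of the diameter argument of Kalai and Kleitman [13], which Bérczi, Knauer, Montejano and Nádor [1] extended to oriented matroid polyhedra. Collecting facets one at a time, as in Step 3, follows Kalai [12] and Clarkson [6]. What is added here is the grid of deletions and contractions, together with the comparison of primal and dual growth in Lemma 3.

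## § 3. Complementary Circuits

This section proves Theorem 2. By symmetry, assume that $M$ has rank $r$. Write $g=b^*$ and $f=b$. For a base $B\subseteq E'$ of $M/g$, let $X(B)$ be as above. Let $Y(B)$ be the fundamental circuit of $f$ for $B+g$, positive on $f$.

Suppose first that we know a base $B_0=\{b_1,\dots,b_d\}\subseteq E'$ of $M/g$ for which $Y(B_0)$ is feasible. Take the lexicographic extension of $M$ [2, § 7.2] by an element $\hat f$ whose sign on a cocircuit $X$ of $M$ is the first nonzero term of
$$X_f,\,-X_{b_1},\dots,-X_{b_d}.$$
Let $\hat Y(B)$ be the fundamental circuit of $\hat f$ for $B+g$, positive on $\hat f$.

For $e\in B$, let $X^e$ be the fundamental cocircuit of $e$, positive on $e$. Orthogonality gives $\hat Y(B)_e=-X^e_{\hat f}$ and $Y(B)_e=-X^e_f$. The first of these signs is never zero, since $X^e$ cannot vanish on the base $B_0+g$. Call $B$ *regular* if $\hat Y(B)$ is positive on $B$. Then $B_0$ is regular, and $Y(B)$ is feasible for every regular $B$.

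For $S\subseteq E'\setminus B_0$, an *answer for $S$* is one of the following:

- a nonnegative circuit through $g$ contained in $B_0\cup S+g$;
- a regular base $B\subseteq B_0\cup S$ with $X(B)\ge0$ on $B_0\cup S$.

An answer exists. The algorithm of [21], applied to the restriction to $B_0\cup S\cup\{g,\hat f\}$, ends with an infinitely-augmenting circuit or cocircuit, or with a base whose two fundamental solutions are feasible. An infinitely-augmenting cocircuit is excluded by orthogonality with $\hat Y(B_0)$. An answer for $E'\setminus B_0$ solves the original program.

Put $L=\lceil\ell^\varepsilon\rceil$ and $K=\lceil\ell\rceil L$. We find an answer for $S$, with $m=|S|$, as follows.

**Step 0.** If $m\le Kr$, examine all subsets of $B_0\cup S$ with at most $r$ elements, and return an answer.

**Step 1.** Divide $S$ into $\lceil m/(Kr)\rceil$ groups of size at most $Kr$, and compute all circuits inside each group. Let $\mathcal V$ be the family of sets $V\subseteq S$ such that $V\cap\operatorname{supp}Y\ne Y^-$ for each of these signed circuits $Y$ whose negative part $Y^-$ is nonempty. Let $\mathcal C$ be the family of all subsets of $S$ of size at most $r$. Put
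$$t=\lfloor m/(Lr)\rfloor,\qquad p=(2|\mathcal V|)^{-1/t}.$$

**Step 2.** By exhaustive search, choose $C_1,\dots,C_t\in\mathcal C$ such that every $V\in\mathcal V$ disjoint from $R=C_1\cup\dots\cup C_t$ is disjoint from at least $p|\mathcal C|$ members of $\mathcal C$.

**Step 3.** Find an answer for $R$ recursively. If it is a circuit, return it. If it is a base $B$, put $V=\{e\in S:X(B)_e=-\}$. If $V=\varnothing$, return $B$. Otherwise delete from $\mathcal C$ all members disjoint from $V$, and go to Step 2.

**Lemma 4.** *The family $\mathcal C$ never becomes empty.*

*Proof.* Fix an answer for $S$, and let $C$ be its part in $S$, so that $|C|\le r$. We show that $C$ is never deleted. Suppose that the base $B$ in Step 3 has $X=X(B)\ge0$ on $C$. By orthogonality the fixed answer is not a circuit, so it is a regular base $B'$. Put $X'=X(B')$. Then $X\ge0$ on $B'$ and $X'\ge0$ on $B$.

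If $X$ vanishes on $B'$, then $X=X'$ and $V=\varnothing$. Otherwise eliminate $g$ between $X$ and $-X'$ in the extension. The resulting covector $Z$ vanishes on $g$, is nonpositive on $B$, and is nonnegative and nonzero on $B'$. Orthogonality with $\hat Y(B')$ forces $Z_{\hat f}=-$. This contradicts orthogonality with $\hat Y(B)$. ∎

**Lemma 5.** *The choice in Step 2 is always possible, and Step 3 is performed at most $3r\ell\exp(4rL\ln(eK)/K)$ times in one call.*

*Proof.* Choose the $C_i$ independently and uniformly from $\mathcal C$. A set $V$ that is disjoint from fewer than $p|\mathcal C|$ members misses $R$ with probability less than $p^t=1/(2|\mathcal V|)$. A union bound shows that a suitable choice exists.

By orthogonality, the set $V$ in Step 3 belongs to $\mathcal V$, and it is disjoint from $R$. Each repetition therefore multiplies $|\mathcal C|$ by at most $1-p$. Initially $\ln|\mathcal C|\le r\ln(em/r)\le r\ell$. By Lemma 4 there are at most $1+r\ell/p$ repetitions.

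Every $r+1$ elements of a group contain a circuit, so $\mathcal V$ shatters no such set. The Sauer–Shelah lemma [19] then bounds the number of traces of $\mathcal V$ on a group by $\sum_{i\le r}\binom{Kr}{i}\le(eK)^r$. There are at most $2m/(Kr)$ groups, and $t\ge m/(2Lr)$. Hence $1/p\le2\exp(4rL\ln(eK)/K)$. ∎

*Proof of Theorem 2.* Since $|R|\le m/L$, the depth of recursion is at most $\ell/\log_2L$. Apart from recursion, a call uses $n^{O(1)}(e(K+1))^r$ pivots. By Lemma 5, the logarithm of the total number of calls is at most
$$O(1)+\frac{\ell}{\log_2L}\left(\ln(3r\ell)+\frac{4r\ln(eK)}{\ell}\right)=O_\varepsilon(r+\ell).$$
Here we used $\ln(eK)=O_\varepsilon(\log L)$ and $\ell\log r/\log\ell=O(r+\ell)$. The latter follows by treating $\ell\ge\sqrt r$ and $\ell<\sqrt r$ separately. As $2^\ell\le4n$ and $K\le4\ell^{1+\varepsilon}$, the bound of Theorem 2 holds when $B_0$ is known.

It remains to find $B_0$. If $g$ is a loop, it is an infinitely-augmenting circuit. Otherwise, if $f\in\operatorname{cl}\{g\}$, any base of $M/g$ will serve.

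In the remaining case, apply the same procedure to $M/g$, with $f$ in the role of $g$ and a new loop as the objective. Any starting base is suitable, and the estimates use only that the rank is at most $r$. One possible outcome is a nonnegative cocircuit of $M/g$ through $f$, which is an infinitely-augmenting circuit of $M^*$. The other is a nonnegative circuit of $M/g$ through $f$. Removing $f$ from this circuit and extending the rest within $E'$ to a base of $M/g$ gives $B_0$. ∎

The union bound in Lemma 5 is the usual argument for $\varepsilon$-nets [11], applied to candidate bases in place of single constraints. Solving a sample and inspecting its violators comes from [7], and computing ranges in small groups from [4, 5].

## § 4. Examples

Two uses of the algorithm of § 2 prove Theorem 1(b).

In the first, take $g=b$ and solve $(\{b^*\},\varnothing)$. A dual solution is a feasible circuit of $M$, and a primal solution is an infinitely-augmenting circuit of $M^*$. Then take $g=b^*$ and solve $(\varnothing,\{b\})$. A primal solution is a feasible circuit of $M^*$, and a dual solution is an infinitely-augmenting circuit of $M$. If neither call gives an infinitely-augmenting circuit, orthogonality with the two feasible circuits excludes statement (1), so statement (2) holds.

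In the second, suppose that (2) holds, and solve $(\varnothing,\varnothing)$ once with $g=b$ and once with $g=b^*$. If the optimal value is zero, there is a complementary pair $Y,X$ with $Y_{b^*}=0$. Their supports can meet only in $b$, so orthogonality gives $X_b=0$. Thus the first problem is dual and the second is primal. The algorithm returns a nonnegative circuit through $b$ and a nonnegative cocircuit through $b^*$. By orthogonality their supports are disjoint, so they are complementary feasible circuits. If the two calls return any other combination, we keep the feasible circuits from the first example.

Theorem 1 does not produce complementary circuits when the optimal value is nonzero. A real linear program can be reduced to feasibility by joining its primal and dual with an inequality between their values, but we know no such reduction for a general oriented matroid. Theorem 2 covers every optimal value, but it gives no improvement on the bound of [21] when $r$ is close to $n/2$. We leave open whether the bound of Theorem 1 extends to complementary circuits in general, and whether it can be attained deterministically.
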